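\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\colspace}{colspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\spT}{\mathbb{T}}
\newcommand{\rmT}{\mathrm{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tsS}{\mathsf{S}}
\newcommand{\tsV}{\mathsf{V}}
\newcommand{\tsX}{\mathsf{X}}
\newcommand{\tsY}{\mathsf{Y}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\da}{\dot{\mathbf{a}}}
\newcommand{\ds}{\dot{\mathbf{s}}}
\newcommand{\bfC}{\mathbf{C}}
\newcommand{\bfF}{\mathbf{F}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfJ}{\mathbf{J}}
\newcommand{\bfM}{\mathbf{M}}
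\newcommand{\bfP}{\mathbf{P}}
\newcommand{\bfQ}{\mathbf{Q}}
\newcommand{\bfW}{\mathbf{W}}
\newcommand{\bfZ}{\mathbf{Z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Proj}{\mathbf{\Pi}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\winv}[1]{\bigl(#1\bigr)^{\dagger}_{\bfW}}

\begin{document}

\title{Tangent subspace to the set of low-rank signals:\\ A proof by one column transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $1\le r<N/2$, the real time series of length $N$ and rank $r$ form a smooth manifold of dimension $2r$. Zvonarev and Golyandina showed that its tangent subspace at a series with recurrence vector $\bfa$ consists of the series that satisfy the squared recurrence $\bfa^2$. We prove both facts together, at every series of rank $r$, using one column transformation of a Hankel matrix and the implicit function theorem. The parameterization by boundary values, on which their proof rests, is then obtained as a consequence. It exists if and only if a certain Toeplitz matrix is invertible; this condition is missing from the original statement, but can always be met by a choice of normalization. Short proofs are also given for their formula for the modified Gauss-Newton step (under their full-rank assumption) and their conditioning estimate (for a fixed recurrence).
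\end{abstract}

\section{Introduction}
Suppose that an observed series $\tsX=(x_1,\ldots,x_N)^\rmT\in\R^N$ is the sum of a signal and noise, and that the signal is known to have a small rank. The rank is defined as follows. Fix an integer $r$ with $1\le r<N/2$. For a series $\tsY$ of any length $M>r$, its trajectory matrix is the Hankel matrix
\[
T(\tsY)=(y_{i+j-1})\in\R^{(r+1)\times(M-r)}.
\]
The set of series of rank $r$ is
\[
\calD_r=\{\tsS\in\R^N:\ \rank T(\tsS)=r\}.
\]
For $\tsS\in\calD_r$, the equation $\bfa^\rmT T(\tsS)=\zero$ has a non-zero solution $\bfa\in\R^{r+1}$, which is unique up to a factor. It lists the coefficients of a linear relation between any $r+1$ consecutive values of $\tsS$.

Zvonarev and Golyandina \cite{ZG} estimate the signal by minimizing a weighted distance from $\tsX$ to the closure of $\calD_r$, and introduce a modified Gauss-Newton method (MGN) for this purpose. Their central theoretical result \cite[Theorem 2.3]{ZG} describes the linearization of $\calD_r$:
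\begin{quote}
\emph{at $\tsS\in\calD_r$, the tangent subspace is the $2r$-dimensional space $\calZ(\bfa^2)$ of series that satisfy the relation whose coefficient vector $\bfa^2$ is the convolution of $\bfa$ with itself.}
\end{quote}
The purpose of the present paper is a simpler proof of this theorem, including the fact that $\calD_r$ is a manifold.

\textbf{Known approaches.}
The proof in \cite[Sections B.1--B.3]{ZG} goes through a chart. It constructs a three-block basis of the solutions of the recurrence, studies its minors, and uses two families of orthogonal projections to define a parameterization and its inverse. After injectivity and smoothness are checked, two lemmas on the Jacobian matrix place the tangent subspace inside $\calZ(\bfa^2)$, and a dimension count gives equality. The same subject is treated in \cite{ZG2}, of which we have seen only the abstract, and is mentioned in the review \cite[Section 3.5]{GU}.

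The manifold property is older. Manthey, Helmke and Hinrichsen \cite{MHH}, extending work of Brockett \cite{Br}, obtain it from a rank-preserving action of $\mathrm{GL}(2,\R)$ and a formula for a principal minor of the transformed Hankel matrix.

The work closest to ours belongs to algebraic geometry, where Hankel matrices are known as catalecticants. Iarrobino and Kanev \cite{IK} (see also \cite[Theorem 1.6]{Ka}) describe the tangent space of a catalecticant scheme by products of elements of the left and right kernels; a related conormal computation is in \cite[Section 3]{FH}. Over $\R$, this approach gives the shortest earlier route that we know. One proves that all matrices of rank $r$ form a manifold, computes its tangent spaces, identifies the right kernel of $T(\tsS)$, and verifies that the Hankel matrices meet this manifold transversally.

\textbf{The proposed approach.}
We write down $N-2r$ local equations of $\calD_r$ whose linear part is visibly the squared recurrence. They come from replacing $N-2r$ columns of $T(\tsX)$ by combinations of consecutive columns with coefficients $\bfa$. The new columns again form a trajectory matrix, and this matrix vanishes at $\tsX=\tsS$. One application of the implicit function theorem then gives smoothness, the dimension and the tangent subspace. No chart, group action, or theorem on the manifold of rank-$r$ matrices is used. Multiple characteristic roots and zero end coefficients of $\bfa$ need no separate treatment.

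The ingredients are classical. Block elimination is the usual way to handle a rank condition \cite[Chapter 5]{Lee}, and it also underlies the transversality route. Shifted copies of $\bfa$ are the standard description of Hankel kernels \cite[Section 5]{HR}. A Toeplitz transformation that produces Hankel blocks is used for a different local question in \cite[Lemma 3.1]{Bro}. Our contribution is to combine these devices so that the intermediate results listed above are no longer needed.

\textbf{Comments on the other theorems of \cite{ZG}.}
We also treat the remaining four theorems of that paper. Its Theorems 2.1 and 2.2, on the parameterization, are false for some choices of the normalizing index. We give a counterexample and prove them under a necessary and sufficient condition. Its Theorem 3.1 (the MGN step) and Theorem 4.1 (conditioning) are proved in full. None of these results is used in the proof of the main theorem.

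\textbf{Structure of the paper.}
Section~\ref{sec:geometry} contains the main theorem with its whole proof, followed by the parameterization. Section~\ref{sec:optim} deals with the MGN step, Section~\ref{sec:circ} with conditioning, and Section~\ref{sec:concl} sums up. The proofs of the accompanying theorems are collected in the appendix.

\textbf{Main notation.}
As in \cite{ZG}, series are set in sans serif, and other vectors and matrices in bold. A set of indices in a subscript selects entries of a vector or rows of a matrix, and $[\bfP:\bfQ]$ is a matrix with two blocks of columns. ``Smooth'' means $C^\infty$, and submanifolds are embedded.

\section{Local structure of low-rank series}\label{sec:geometry}
\subsection{Linear recurrence relations}
For $\bfb\in\R^{d+1}$ and a series $\tsY$ of length $M>d$, define the filtered series $\bfb*\tsY\in\R^{M-d}$ by
\[
(\bfb*\tsY)_n=\sum_{k=1}^{d+1}b_k\,y_{n+k-1}.
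\]
Thus $\bfb*\tsY=\bfQ_M(\bfb)^\rmT\tsY$, where the $n$-th column of $\bfQ_M(\bfb)\in\R^{M\times(M-d)}$ contains $\bfb$ in rows $n,\ldots,n+d$ and zeros elsewhere.

Let $\bfb\ne\zero$. The columns of $\bfQ_M(\bfb)$ are then linearly independent, because their first non-zero entries lie in different rows. Hence $\tsY\mapsto\bfb*\tsY$ is surjective, and
\[
\calZ(\bfb)=\{\tsY\in\R^N:\ \bfb*\tsY=\zero\}
\]
has dimension $d$ if $d<N$. Following \cite{ZG}, we say that the series in $\calZ(\bfb)$ satisfy the generalized linear recurrence relation GLRR($\bfb$).

For $\bfa\in\R^{r+1}$ put $g_\bfa(z)=\sum_{k=0}^r a_{k+1}z^k$, and let $\bfa^2\in\R^{2r+1}$ be the coefficient vector of $g_\bfa(z)^2$. It is non-zero if $\bfa$ is. For $\bfa,\bfb\in\R^{r+1}$, $\tsX\in\R^N$ and $\tsY$ of length greater than $r$,
\begin{equation}\label{eq:ident}
\bfb^\rmT T(\tsY)=(\bfb*\tsY)^\rmT,\qquad
T(\tsX)\,\bfQ_{N-r}(\bfa)=T(\bfa*\tsX),\qquad
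\bfa*(\bfa*\tsX)=\bfa^2*\tsX .
\end{equation}
The first identity is the definition of $*$. In the second, both sides have $(i,j)$ entry $\sum_k a_kx_{i+j+k-2}$. In the third, both sides have $n$-th entry $\sum_{j,k}a_ja_kx_{n+j+k-2}$.

\subsection{Smoothness and the tangent subspace}
We use the implicit function theorem in its usual geometric form \cite[Chapter 5]{Lee}. Let $\Phi$ be a smooth map from an open subset of $\R^N$ to $\R^m$ that vanishes at $\tsS$ and has a surjective differential there. Then near $\tsS$ the zero set of $\Phi$ is a submanifold of dimension $N-m$, whose tangent subspace at $\tsS$ is the kernel of that differential.

\begin{theorem}\label{th:main}
Let $1\le r<N/2$. Then $\calD_r$ is a smooth submanifold of $\R^N$ of dimension $2r$. If $\tsS\in\calD_r$ satisfies the GLRR($\bfa$), $\zero\ne\bfa\in\R^{r+1}$, then the tangent subspace to $\calD_r$ at $\tsS$ is $\calZ(\bfa^2)$.
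\end{theorem}

\begin{proof}
Complete the $N-2r$ independent columns of $\bfQ=\bfQ_{N-r}(\bfa)$ to an invertible matrix $[\bfP:\bfQ]$, where $\bfP$ has $r$ columns. By \eqref{eq:ident}, for every $\tsX\in\R^N$,
\begin{equation}\label{eq:columns}
\rank T(\tsX)=\rank\,[\,T(\tsX)\bfP:T(\bfa*\tsX)\,].
\end{equation}
At $\tsX=\tsS$ the right block is zero, so the $r$ columns of $T(\tsS)\bfP$ are independent. They are orthogonal to $\bfa$. Therefore the square matrix $[T(\tsX)\bfP:\bfa]$ is invertible for $\tsX$ in an open neighborhood $\calU$ of $\tsS$, and the linear system
\[
\bfb^\rmT T(\tsX)\bfP=\zero,\qquad \bfb^\rmT\bfa=\bfa^\rmT\bfa
\]
defines a smooth function $\bfb(\tsX)\neq\zero$ on $\calU$ with $\bfb(\tsS)=\bfa$.

For $\tsX\in\calU$, the left block in \eqref{eq:columns} spans the hyperplane $\bfb(\tsX)^\perp\subset\R^{r+1}$. So $\tsX\in\calD_r$ if and only if the columns of the right block lie in this hyperplane, that is, if and only if
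\begin{equation}\label{eq:local}
\Phi(\tsX):=\bfb(\tsX)*(\bfa*\tsX)=\zero\in\R^{N-2r}.
\end{equation}
Since $\bfa*\tsS=\zero$ and $\bfb(\tsS+\tsV)=\bfa+O(\|\tsV\|)$,
\[
\Phi(\tsS+\tsV)=\bfb(\tsS+\tsV)*(\bfa*\tsV)=\bfa^2*\tsV+O(\|\tsV\|^2).
\]
The differential $\tsV\mapsto\bfa^2*\tsV$ is surjective and has kernel $\calZ(\bfa^2)$. The implicit function theorem finishes the proof.
\end{proof}

\begin{remark}
In \cite{ZG}, the tangent subspace is defined as the column space of the Jacobian matrix of a parameterizing diffeomorphism. For a submanifold, this column space is the usual tangent subspace, whichever diffeomorphism is taken. Thus Theorem~\ref{th:main} contains \cite[Theorem 2.3]{ZG}.
\end{remark}

\begin{remark}
If $a_{r+1}\ne0$, the first $r$ standard basis vectors can serve as the columns of $\bfP$. Then $\bfb(\tsX)$ is the recurrence that Prony's method fits to $x_1,\ldots,x_{2r}$.
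\end{remark}

\subsection{Parameterization}\label{sec:param}
Let $\tsS_0\in\calD_r$ satisfy the GLRR($\bfa_0$), where $\bfa_0\in\R^{r+1}$ is scaled so that its $\tau$-th entry is $-1$. Consider the two sets of $r$ indices
\[
\calI=\{1,\ldots,N\}\setminus\{\tau,\ldots,\tau+N-r-1\},\qquad
\calK=\{1,\ldots,r+1\}\setminus\{\tau\}.
\]
For $\da\in\R^r$, let $H_\tau(\da)\in\R^{r+1}$ be obtained by inserting $-1$ at position $\tau$. The parameterization $S_\tau$ of \cite{ZG} recovers a series from its boundary values $\ds\in\R^r$ and its free coefficients $\da$:
\begin{equation}\label{eq:rel}
\bigl(S_\tau(\ds,\da)\bigr)_\calI=\ds,\qquad H_\tau(\da)*S_\tau(\ds,\da)=\zero .
\end{equation}

Call $\tau$ \emph{admissible} for a vector $\bfa$ with $a_\tau=-1$ if no non-zero series in $\calZ(\bfa)$ vanishes on $\calI$. Deleting from $\bfQ_N(\bfa)^\rmT$ the columns indexed by $\calI$, we see that this means
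\begin{equation}\label{eq:adm}
\det\,(a_{\tau+j-i})_{i,j=1}^{N-r}\ne0,
\end{equation}
where $a_k=0$ for $k\notin\{1,\ldots,r+1\}$. The position of the first or of the last non-zero coefficient is always admissible, since the matrix is then triangular with $-1$ on the diagonal.

\begin{theorem}\label{th:param}
Let $\tsS_0$, $\bfa_0$ and $\tau$ be as above.
\begin{enumerate}
\item If $\tau$ is admissible for $\bfa_0$, then on some open neighborhood of $\bigl((\tsS_0)_\calI,(\bfa_0)_\calK\bigr)\in\R^{2r}$ there is exactly one map $S_\tau$ satisfying \eqref{eq:rel}, and it is a smooth diffeomorphism onto a neighborhood of $\tsS_0$ in $\calD_r$. It is given by $S_\tau(\ds,\da)=\bfZ(\bfZ_\calI)^{-1}\ds$, where the columns of $\bfZ$ are any basis of $\calZ(H_\tau(\da))$.
\item If $\tau$ is not admissible for $\bfa_0$, then the image of a map satisfying \eqref{eq:rel} never contains a neighborhood of $\tsS_0$ in $\calD_r$.
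\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in Section~\ref{app:param}.
\end{proof}

Theorems 2.1 and 2.2 of \cite{ZG} assert that the diffeomorphism exists without assuming admissibility. The following example shows that the second case does occur. Take $N=5$, $r=2$, $\tau=2$ and
\[
\tsS_0=(0,1,\sqrt2,1,0)^\rmT,\qquad \bfa_0=(1/\sqrt2,\,-1,\,1/\sqrt2)^\rmT .
\]
Then $\bfa_0*\tsS_0=\zero$, and the leading $2\times2$ minor of $T(\tsS_0)$ is $-1$; hence $\tsS_0\in\calD_2$. But $\tsS_0$ vanishes on $\calI=\{1,5\}$, so all its non-zero multiples have the same parameters. Here $\tau$ marks the coefficient of largest modulus, which is the choice recommended in \cite[Section 3.3]{ZG}. The step that fails in \cite[Section B.1]{ZG} is the claim that all maximal minors of a basis matrix for an ordinary recurrence are non-zero.

\section{Optimization}\label{sec:optim}
Let $\bfW\in\R^{N\times N}$ be symmetric and positive semidefinite, and put $\|\tsY\|_\bfW^2=\tsY^\rmT\bfW\tsY$. The weighted pseudoinverse of a matrix $\bfF$ is $\winv{\bfF}=(\bfW^{1/2}\bfF)^\dagger\bfW^{1/2}$, so that $\bfu=\winv{\bfF}\tsY$ minimizes $\|\tsY-\bfF\bfu\|_\bfW$.

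Let $\bfa=H_\tau(\da)$ be the current iterate, and let the columns of $\bfZ$ be a basis of $\calZ(\bfa)$. Put
\[
\Proj=\bfZ\winv{\bfZ},\qquad \tsS=\Proj\tsX,\qquad \bfM=-\bigl(T(\tsS)_\calK\bigr)^\rmT\in\R^{(N-r)\times r}.
\]
The MGN method moves $\da$ in the direction formed by the last $r$ entries of $\winv{\bfJ}(\tsX-\tsS)$, where $\bfJ$ is the Jacobian matrix of $S_\tau$ at the parameters of $\tsS$. Differentiation of the second relation in \eqref{eq:rel} gives
\begin{equation}\label{eq:jac}
\bfQ_N(\bfa)^\rmT\bfJ=[\,\zero:\bfM\,].
\end{equation}
Hence the next statement contains \cite[Theorem 3.1]{ZG}.

\begin{theorem}\label{th:step}
Let $\bfJ\in\R^{N\times2r}$ be any matrix that satisfies \eqref{eq:jac} and $\rank\bfW^{1/2}\bfJ=2r$. Let $\widehat\bfF$ be any real or complex solution of $\bfQ_N(\bfa)^\rmT\widehat\bfF=\bfM$. Then the last $r$ entries of $\winv{\bfJ}(\tsX-\tsS)$ form the vector
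\[
\Delta=\winv{(\bfI_N-\Proj)\widehat\bfF}(\tsX-\tsS).
\]
\end{theorem}
\begin{proof}
The proof is given in Section~\ref{app:step}.
\end{proof}

We claim no new idea for this theorem. The proof eliminates the linear variables, as is standard in separable least squares \cite{Kau,RW}; in \cite{ZG} the same elimination is done by citing the Frisch--Waugh--Lovell theorem.

\section{Conditioning of the shifted circulant matrices}\label{sec:circ}
Fix $\zero\ne\bfa\in\R^{r+1}$ and let $N$ vary. To compute $\bfZ$ and $\widehat\bfF$, the algorithms of \cite{ZG} invert the $N\times N$ circulant matrix $\bfC_\alpha$ with first row
\[
(a_1,\ a_2e^{-\ii\alpha},\ \ldots,\ a_{r+1}e^{-\ii r\alpha},\ 0,\ \ldots,\ 0),\qquad\alpha\in\R .
\]
If $\omega^N=1$, then $(1,\omega,\ldots,\omega^{N-1})^\rmT$ is an eigenvector with eigenvalue $g_\bfa(\omega e^{-\ii\alpha})$. So the spectrum of $\bfC_\alpha$ consists of the values of $g_\bfa$ on the grid
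\[
\calW(\alpha)=\{w:\ w^N=e^{-\ii N\alpha}\}
\]
in the unit circle $\spT$. Let $\lambda_{\min}(\alpha)$ and $\lambda_{\max}(\alpha)$ be eigenvalues of least and greatest modulus. The following is \cite[Theorem 4.1]{ZG}, written as inequalities.

\begin{theorem}\label{th:cond}
Let $t$ be the largest multiplicity of a root of $g_\bfa$ on $\spT$, with $t=0$ if there is no such root. There are constants $c,C>0$, depending only on $\bfa$, such that for every $N>r$:
\begin{enumerate}
\item $|\lambda_{\min}(\alpha)|\le CN^{-t}$ for all $\alpha$;
\item $\|\bfa\|_2\le|\lambda_{\max}(\alpha)|\le\|\bfa\|_1$ for all $\alpha$;
\item $|\lambda_{\min}(\alpha)|\ge cN^{-t}$ for some $\alpha=\alpha(N)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in Section~\ref{app:cond}.
\end{proof}

In \cite{ZG}, a good rotation is shown to exist by computing the measure of the bad ones. We instead use the map $z\mapsto z^N$, which sends the whole grid to one point, and choose that point explicitly.

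\section{Conclusion}\label{sec:concl}
For $1\le r<N/2$, the set $\calD_r$ is given near each of its points by the equations \eqref{eq:local}, whose linear part is the GLRR($\bfa^2$). This yields the manifold structure and the tangent subspace in one step. The parameterization by boundary values follows from the inverse function theorem, and it exists exactly when \eqref{eq:adm} holds. The formula for the MGN step and the conditioning estimate of \cite{ZG} hold under their original hypotheses.

\appendix
\section{Proofs of the accompanying theorems}
\subsection{Proof of Theorem~\ref{th:param}}\label{app:param}
\begin{proof}
1. Take the function $\bfb$ from the proof of Theorem~\ref{th:main} at the point $\tsS_0$. For $\tsX\in\calD_r$ near $\tsS_0$, the only recurrence vector of $\tsX$ in $\R^{r+1}$ with $\tau$-th entry $-1$ is $\bfa(\tsX)=-\bfb(\tsX)/b_\tau(\tsX)$. Hence $R(\tsX)=(\tsX_\calI,\bfa(\tsX)_\calK)$ is a smooth map from a neighborhood of $\tsS_0$ in the $2r$-dimensional manifold $\calD_r$ to $\R^{2r}$.

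Let a tangent vector $\tsV$ at $\tsS_0$ lie in the kernel of the differential of $R$. Then $\tsV_\calI=\zero$, and the derivative of $\bfa(\tsX)$ along $\tsV$ is zero. Differentiating $\bfa(\tsX)*\tsX=\zero$ along $\tsV$ therefore gives $\bfa_0*\tsV=\zero$, and admissibility gives $\tsV=\zero$. By the inverse function theorem, $R$ has a smooth local inverse $S_\tau$, which satisfies \eqref{eq:rel} by the definition of $R$.

Shrink the domain of $S_\tau$ so that the open condition \eqref{eq:adm} holds for all the vectors $H_\tau(\da)$ involved. Restriction to $\calI$ is then an isomorphism from $\calZ(H_\tau(\da))$ to $\R^r$. This gives both uniqueness and the explicit formula.

2. Take a non-zero $\tsV\in\calZ(\bfa_0)$ with $\tsV_\calI=\zero$. For small $\varepsilon$, the matrix $T(\tsS_0+\varepsilon\tsV)$ has rank at least $r$ by continuity, and $\bfa_0$ lies in its left kernel. So $\tsS_0+\varepsilon\tsV\in\calD_r$, and $\bfa_0$ spans that kernel. A map satisfying \eqref{eq:rel} can therefore take the value $\tsS_0+\varepsilon\tsV$ only at the point $\bigl((\tsS_0)_\calI,(\bfa_0)_\calK\bigr)$. Thus its image contains at most one of these series.
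\end{proof}

\subsection{Proof of Theorem~\ref{th:step}}\label{app:step}
\begin{proof}
Split $\bfJ=[\bfF_1:\bfF_2]$ into blocks of $r$ columns. By \eqref{eq:jac} and the rank assumption, the columns of $\bfF_1$ are a basis of $\calZ(\bfa)$, and $\bfW$ is positive definite on this space. So $\Proj$ is the $\bfW$-orthogonal projection onto $\calZ(\bfa)=\colspace\bfF_1$. The real and imaginary parts of the columns of $\widehat\bfF-\bfF_2$ lie in $\calZ(\bfa)$, whence $(\bfI_N-\Proj)\widehat\bfF=(\bfI_N-\Proj)\bfF_2$. Since $\Proj(\tsX-\tsS)=\zero$, for each $\bfv\in\R^r$ we obtain
\[
\min_{\bfu\in\R^r}\|\tsX-\tsS-\bfF_1\bfu-\bfF_2\bfv\|_\bfW
=\|\tsX-\tsS-(\bfI_N-\Proj)\widehat\bfF\bfv\|_\bfW .
\]
The right-hand side is minimized by $\bfv=\Delta$. Hence $\Delta$ is the $\bfv$-part of a joint minimizer in $(\bfu,\bfv)$. By the rank assumption, the only joint minimizer is $\winv{\bfJ}(\tsX-\tsS)$.
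\end{proof}

\subsection{Proof of Theorem~\ref{th:cond}}\label{app:cond}
\begin{proof}
1. Write $g_\bfa(z)=(z-z_0)^th(z)$ with $z_0\in\spT$ and a polynomial $h$. Every grid has a point $w$ with $|w-z_0|\le\pi/N$, and $|g_\bfa(w)|\le(\pi/N)^t\max_\spT|h|$.

2. The upper bound is the triangle inequality. The mean of $w^k$ over the grid is zero for $0<|k|<N$, so the mean of $|g_\bfa(w)|^2$ is $\|\bfa\|_2^2$. This gives the lower bound.

3. Consider the points $z^N$, where $z$ runs over the roots of $g_\bfa$ on $\spT$. There are at most $r$ of them, so they miss an open arc of length $2\pi/r$. Choose $\alpha$ so that $e^{-\ii N\alpha}$ is the midpoint of this arc. For each such root $z$ and each $w\in\calW(\alpha)$,
\[
N|w-z|\ \ge\ |w^N-z^N|\ \ge\ 2\sin\frac{\pi}{2r}\ \ge\ \frac2r .
\]
Fix $0<\rho\le1$ such that distinct roots of $g_\bfa$ are at least $2\rho$ apart and the roots not on $\spT$ are at distance at least $\rho$ from $\spT$. At most one root is closer than $\rho$ to $w$. If there is one, it lies on $\spT$ and has multiplicity at most $t$. Let $a$ be the highest non-zero coefficient of $g_\bfa$. Factoring $g_\bfa$ into linear factors and using $2/(rN)\le1$, we obtain
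\[
|g_\bfa(w)|\ \ge\ |a|\,\rho^{\,r}\Bigl(\frac{2}{rN}\Bigr)^{t}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{Br} R.~W. Brockett, Some geometric questions in the theory of linear systems, \emph{IEEE Trans. Automat. Control} 21 (1976), 449--455.
\bibitem{Bro} D. Brogan, Invariants of the singularities of secant varieties of curves, arXiv:2408.16736.
\bibitem{FH} K. Furukawa and K. Han, On the singular loci of higher secant varieties of Veronese embeddings, arXiv:2111.03254.
\bibitem{GU} J. Gillard and K. Usevich, Hankel low-rank approximation and completion in time series analysis and forecasting: a brief review, arXiv:2206.05103.
\bibitem{HR} G. Heinig and K. Rost, \emph{Algebraic Methods for Toeplitz-like Matrices and Operators}, Birkh\"auser, 1984.
\bibitem{IK} A. Iarrobino and V. Kanev, \emph{Power Sums, Gorenstein Algebras, and Determinantal Loci}, Lecture Notes in Mathematics 1721, Springer, 1999.
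\bibitem{Ka} V. Kanev, Chordal varieties of Veronese varieties and catalecticant matrices, arXiv:math/9804141.
\bibitem{Kau} L. Kaufman, A variable projection method for solving separable nonlinear least squares problems, \emph{BIT} 15 (1975), 49--57.
\bibitem{Lee} J.~M. Lee, \emph{Introduction to Smooth Manifolds}, 2nd ed., Springer, 2013.
\bibitem{MHH} W. Manthey, U. Helmke and D. Hinrichsen, Topological aspects of the partial realization problem, \emph{Math. Control Signals Systems} 5 (1992), 117--149.
\bibitem{RW} A. Ruhe and P.-\AA. Wedin, Algorithms for separable nonlinear least squares problems, \emph{SIAM Review} 22 (1980), 318--337.
\bibitem{ZG} N. Zvonarev and N. Golyandina, Image space projection for low-rank signal estimation: Modified Gauss-Newton method, arXiv:1803.01419.
\bibitem{ZG2} N. Zvonarev and N. Golyandina, Low-rank signal subspace: parameterization, projection and signal estimation, arXiv:2101.09779.
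\end{thebibliography}

\end{document}
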